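# Noise Spectra and Canonical Feedback Models of Low Rank Vector Processes beyond the Minimum Phase Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process of rank $m$ can be described by a feedback loop between a full rank $m$-dimensional component $y_1$ and the remaining component $y_2$, with a deterministic return path. The forward path is not identifiable. Cao, Picci and Lindquist singled out one forward path, driven by white noise, when the block of the innovation model that generates $y_2$ is minimum phase. We remove this hypothesis. We assume that the spectral density is rational, that it has rank $m$ on the whole unit circle, and that the return path is causal. We then characterize all spectra that the noise of an internally stable loop can have. If the spectral density of $y_2$ also has constant rank $r$ on the circle, each such spectrum belongs to exactly one model of least complexity. For $r=m$ this gives a canonical model driven by white noise, which reduces to the known one in the minimum phase case. For $r<m$ it gives a canonical model in which the part of the noise that reaches $y_2$ is white. The forward path may be unstable. Examples show that this is unavoidable, and that the Wiener predictor proposed earlier can destabilize the loop.

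## 1 Introduction

Rank deficient spectra arise whenever many observed variables are driven by a few sources of randomness, as in dynamic factor models [9] and in networks with rank-reduced noise [14]. Let $y$ be an $(m+p)$-dimensional stationary process with a rational spectral density $\Phi$ of rank $m$. Its innovation representation is

$$
y=\begin{bmatrix}y_1\\ y_2\end{bmatrix}=\begin{bmatrix}W_1(z)\\ W_2(z)\end{bmatrix}e=W(z)e,\qquad \Phi=WW^*. \tag{1}
$$

Here $W$ is minimum phase, $e$ is white with covariance $I_m$, and $y_1$ is $m$-dimensional and of full rank. Neither block of $W$ need be minimum phase.

Cao, Picci and Lindquist [6, Theorem 4] represent such a process by an internally stable loop

$$
y_1=F(z)y_2+v,\qquad y_2=H(z)y_1,\qquad H=W_2W_1^{-1}. \tag{2}
$$

The process determines $H$, but not $F$ or $v$. When $W_2$ is minimum phase, [6, Theorem 7] provides a canonical choice, in which $v=W_1(\infty)e$ is white and $Fy_2$ is the Wiener predictor of $y_1$ from the strict past of $y_2$. This hypothesis is restrictive. For $p=m$ it fails on an open set of models, since zeros of $\det W_2$ outside the unit circle survive perturbation. For $p<m$ the block $W_2$ is never left invertible.

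Two ways of choosing $F$ without the hypothesis have been proposed; see also the recent account in [3]. In [5] a stabilizing $F$ is designed by Nevanlinna–Pick interpolation, and the result depends on design parameters. Cao and Lindquist [4, Theorem 4.1] compute the Wiener predictor for general $W_2$ and take it as the canonical forward path. That choice need not give an internally stable loop. We show in Section 6.1 that it fails for Example 2 of [6].

We instead keep internal stability and the whiteness of the noise. The following assumption is in force throughout.

**(A1)** $\Phi(e^{i\theta})$ has rank $m$ for every $\theta$, and $H$ is causal.

Then $W$ has full column rank in $|z|\ge1$, infinity included, and so has a stable left inverse. Causality of $H$ is equivalent to invertibility of $W_1(\infty)$, which can always be obtained by reordering the components of $y$. Let $r\geq1$ be the normal rank of $W_2$. The uniqueness results also use

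**(A2)** The spectral density $\Phi_{22}(e^{i\theta})$ of $y_2$ has rank $r$ for every $\theta$.

Neither assumption restricts the zeros of $W_2$ outside the unit circle. Our results are as follows.

- Under (A1), Theorem 4 gives a necessary and sufficient condition for a spectral density to be that of $v$ in (2). This sharpens [6, Theorem 4], which says of $v$ only that it has full rank.
- Under (A1) and (A2), Theorem 6 shows that each possible noise spectrum has exactly one simplest model. It also decides when the noise spectrum alone identifies the model.
- If moreover $r=m$, Theorem 7 gives a canonical, internally stable model with white noise. It is the model of [6, Theorem 7] when $W_2$ is minimum phase. Theorem 8 extends the construction to $r<m$, with $r$ white noise components.

In general $F$ is unstable and $v$ is not a causal function of $e$. The definition of a feedback model in [6] allows this, and Section 6.2 shows that it cannot be avoided.

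Several tools are classical. Lemma 2 is the factorization approach to stabilization [13]. Theorem 4 combines the principle that storage functions are state functions [12] with the "lurking isometry" method [2], which was applied to rational Leech equations in [7], [8]. For $r=m$ and under (A2), our criterion becomes a tangential Pick condition [1]. For $m=1$ the extremal argument is Sarason's [10], and it corresponds to the all-pass property of optimal sensitivities [16]. The contribution here is the description of the noise spectra of (2), including deficient rank and unit circle zeros of $W_2$, and the selection of a canonical model among them.

Section 2 reduces the problem to a condition on trajectories. Section 3 describes the noise spectra, and Section 4 treats identifiability. Section 5 concerns estimation, Section 6 contains examples, and Section 7 concludes.

*Notation.* Rational functions have real coefficients, and $z$ is the forward shift. $\mathcal S$ is the principal ideal domain of *stable* functions, those with no poles in $|z|\ge1$ or at infinity. A square stable $Q$ is *inner* if $QQ^*=I$, and $\deg Q$ is its McMillan degree. The symbol $[\cdot]_+$ denotes orthogonal projection onto the Hardy space $H^2$, constants included. A rational function without poles on the circle acts on stationary processes as a two-sided filter.

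We replace $y_1$ by $W_1(\infty)^{-1}y_1$, so that from now on
$$W_1(\infty)=I.$$
The remaining freedom is a simultaneous orthogonal transformation of $e$ and $y_1$. All constructions below are equivariant under it.

## 2 Feedback models and null trajectories

We use the definition of [6], with the delay placed in $F$ as it is there.

**Definition 1 (Feedback model).** A *feedback model* of $y$ consists of a strictly causal rational $F$ and a stationary process $v$ such that
$$
T=\begin{bmatrix}I&-F\\-H&I\end{bmatrix}^{-1}\ \text{ is stable},\qquad y=T\begin{bmatrix}v\\0\end{bmatrix}.
$$
Models with the same process $v$ are regarded as equal.

By (4) below, two forward paths with the same $v$ satisfy $(F-F')W_2=0$. They therefore produce the same signal $Fy_2$, and they coincide if $r=p$.

**Lemma 2.** *The feedback models of $y$ are obtained from the stable solutions of*
$$
XW_1+z^{-1}YW_2=I \tag{3}
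$$
*for which $\det X$ has no zeros on the unit circle, by setting*
$$
F=-z^{-1}X^{-1}Y,\qquad v=Ke,\qquad K=X^{-1}=W_1-FW_2. \tag{4}
$$
*Every strictly causal $F$ that makes $T$ stable and has no poles on the circle gives a model.*

**Proof.** For a strictly causal $F$ put $P=(I-FH)^{-1}$, $X=W_1^{-1}P$ and $Y=-zXF$. Then $X^{-1}=W_1-FW_2$, equation (3) holds, and
$$
T-\begin{bmatrix}0&0\\0&I\end{bmatrix}=\begin{bmatrix}I\\H\end{bmatrix}P\begin{bmatrix}I&F\end{bmatrix}=W\begin{bmatrix}X&-z^{-1}Y\end{bmatrix}.
$$
Since $W$ has a stable left inverse and $Y$ is causal, $T$ is stable if and only if $X$ and $Y$ are. Conversely, a stable solution of (3) has $X(\infty)=I$, and it arises in this way from the strictly causal $F$ in (4).

The equation $y=T[v^\top\ 0]^\top$ is equivalent to $e=Xv$. It forces the absolutely continuous part of the spectrum of $v$ to be $X^{-1}X^{-*}$. This is integrable only if $X^{-1}$ has no poles on the circle. In that case $v=X^{-1}e$ is the unique stationary solution. The last assertion follows from $X^{-1}=W_1-FW_2$. □

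The spectrum of $v$ is thus rational and positive definite on the circle. Let $\Psi$ be any spectral density with these two properties. We call it *admissible* if it is the noise spectrum of some model. Let $L$ be its minimum phase factor with $L(\infty)$ symmetric positive definite, and put
$$G=L^{-1}W_1.$$
We have $KK^*=\Psi$ exactly when $Q=XL$ is inner. Hence the models with noise spectrum $\Psi$ correspond bijectively, through $K=LQ^{-1}$, to the inner functions $Q$ such that
$$
QG+z^{-1}YW_2=I\quad\text{for some stable }Y. \tag{5}
$$

To eliminate $Y$ we use real sequences $u=(u(t))_{t\le0}$ of at most polynomial growth. Stable matrices act on these by convolution. Define the space of *null trajectories*
$$
\mathcal N=\{u:\ (W_2u)(t)=0\text{ for all }t\le-1\}. \tag{6}
$$
It is invariant under the delay $z^{-1}$, and it places no constraint on $u(0)$.

**Lemma 3.** *A stable row $\varphi$ belongs to $z^{-1}\mathcal S^{1\times p}W_2$ if and only if $\varphi u=0$ for all $u\in\mathcal N$. In particular, (5) holds if and only if $QGu=u$ on $\mathcal N$.*

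**Proof.** Necessity is immediate. For sufficiency take a Smith form $z^{-1}W_2=M_1\Delta M_2$, with $M_1,M_2$ invertible over $\mathcal S$. The nonzero diagonal entries $\delta_1,\dots,\delta_r$ of $\Delta$ can be chosen as polynomials in $w=z^{-1}$ with all zeros in $|w|\le1$. Put $u'=M_2u$ and $\varphi'=\varphi M_2^{-1}$. Then $u\in\mathcal N$ means that $\delta_ju'_j=0$ for $j\le r$, while $u'_j$ is free for $j>r$.

Taking impulses for $u_j'$ shows that $\varphi'_j=0$ for $j>r$.

Let $j\le r$ and $k=\deg\delta_j$. The denominator of $\varphi'_j$ is coprime to $\delta_j$. Hence $\varphi'_j$ is congruent modulo $\delta_j\mathcal S$ to a polynomial $\rho(w)$ of degree less than $k$. The recursion $\delta_ju'_j=0$ can be solved backwards from arbitrary values $u'_j(0),\dots,u'_j(1-k)$, and its solutions grow at most polynomially. All of them satisfy $(\rho u'_j)(0)=0$, so $\rho=0$.

Thus $\varphi'\in\mathcal S^{1\times p}\Delta$, as required. □

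## 3 Spectra of the input noise

Choose a joint realization, with all eigenvalues of $A$ in the open unit disc,
$$
G=D+C(zI-A)^{-1}B,\qquad z^{-1}W_2=C_2(zI-A)^{-1}B. \tag{7}
$$
An input $u$ produces the state $s(t)=\sum_{j\ge1}A^{j-1}Bu(t-j)$ for $t\le1$. Put
$$
\mathcal Z=\{s(0):u\in\mathcal N\},\qquad \mathcal Z_+=\{s(1):u\in\mathcal N\}.
$$
By delay invariance, $\mathcal Z\subset\mathcal Z_+$, and $s(t)\in\mathcal Z$ for all $t\le0$ along a null trajectory. The pairs $(s(0),u(0))$ fill $\mathcal Z\times\mathbb R^m$.

The proof of Lemma 3 describes $\mathcal Z$ explicitly. Let $Z_j$ be the $j$th column of $(zI-A)^{-1}BM_2^{-1}$. Then $\mathcal Z$ is spanned by the coefficients of the remainders of $Z_j$ modulo $\delta_j$ for $j\le r$, together with the impulse response coefficients of $Z_j$ for $j>r$.

**Theorem 4.** *Assume (A1). Then $\Psi$ is admissible if and only if there is a symmetric matrix $\Pi\ge0$ such that*
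$$
(As+B\xi)^\top\Pi(As+B\xi)-s^\top\Pi s=|Cs+D\xi|^2-|\xi|^2 \tag{8}
$$
*for all $s\in\mathcal Z$ and $\xi\in\mathbb R^m$.*

**Proof.** *Necessity.* Let $Q$ be an inner solution of (5). By Appendix A it has a minimal realization $Q=d+c(zI-a)^{-1}b$ with
$$U=\begin{bmatrix}a&b\\c&d\end{bmatrix}\quad\text{orthogonal.}$$
For $u\in\mathcal N$ let $g=Gu$, and let $x$ be the state of this realization driven by $g$. Its output is $u$.

We claim that $s(1)=0$ implies $x(1)=0$. Extend $u$ by zero to $t\ge1$. Then $s(t)=0$ and $g(t)=0$ for $t\ge1$. Consequently $z^{-1}W_2u=C_2s$ vanishes on all of $\mathbb Z$, and (5) gives $Qg=u$ on $\mathbb Z$. Therefore $ca^jx(1)=0$ for all $j\ge0$, and observability proves the claim.

It follows that $x(1)=R_Qs(1)$ for some fixed matrix $R_Q$. Applying this to $z^{-1}u$ gives $x(0)=R_Qs(0)$. The state equations at time zero now read
$$
U\begin{bmatrix}R_Qs\\Cs+D\xi\end{bmatrix}=\begin{bmatrix}R_Q(As+B\xi)\\\xi\end{bmatrix},\qquad s\in\mathcal Z,\ \xi\in\mathbb R^m. \tag{9}
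$$
Taking norms gives (8) with $\Pi=R_Q^\top R_Q$.

*Sufficiency.* Let $n$ be the rank of the form $\Pi$ on $\mathcal Z_+$. Choose a linear surjection $R:\mathcal Z_+\to\mathbb R^n$ with $|Rs|^2=s^\top\Pi s$. By (8),
$$
V:\begin{bmatrix}Rs\\Cs+D\xi\end{bmatrix}\longmapsto\begin{bmatrix}R(As+B\xi)\\\xi\end{bmatrix},\qquad s\in\mathcal Z,\ \xi\in\mathbb R^m, \tag{10}
$$
is a well-defined isometry on a subspace $\mathcal D\subset\mathbb R^{n+m}$. Let $U$ be any orthogonal extension of $V$ to $\mathbb R^{n+m}$. By Appendix A it realizes an inner function $Q$.

Along $u\in\mathcal N$, the sequence $Rs(t)$ satisfies the state equations of $U$ with input $g=Gu$ and output $u$. Its projection $x(t)$ on the observable part grows at most polynomially. It satisfies $x(t+1)=a_0x(t)+b_0g(t)$, where $a_0$ has spectral radius less than one. Iterating backwards gives $x(t)=\sum_{j\ge1}a_0^{j-1}b_0g(t-j)$, and hence $u=Qg$. Lemma 3 now yields (5). □

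For white noise of covariance $\Sigma$, the matrices $A,B$ and the space $\mathcal Z$ can be chosen independently of $\Sigma$. Equation (8) is then affine in $(\Pi,\Sigma^{-1})$. So under (A1) alone, the existence of a white noise model is a semidefinite feasibility problem.

Under (A2) the unknown $\Pi$ can be eliminated. The $\delta_j$ then have no zeros on the circle, so the solutions of $\delta_ju'_j=0$ decay exponentially. The free components can be taken finitely supported when spanning $\mathcal Z$. Every pair in $\mathcal Z\times\mathbb R^m$ therefore comes from a trajectory in $\mathcal N_2=\mathcal N\cap\ell^2$. Writing $\|u\|^2=\sum_{t\le0}|u(t)|^2$, define
$$
J(u)=\|Gu\|^2-\|u\|^2,\qquad u\in\mathcal N_2. \tag{11}
$$

**Proposition 5.** *Assume (A1) and (A2). Then $\Psi$ is admissible if and only if*

1. *$|G(e^{i\theta})\xi|=|\xi|$ for all $\theta$ and all $\xi\in\mathbb C^m$ with $W_2(e^{i\theta})\xi=0$;*
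2. *$J\ge0$ on $\mathcal N_2$.*

*In this case every solution of (8) satisfies*
$$
J(u)=s(1)^\top\Pi s(1),\qquad u\in\mathcal N_2. \tag{12}
$$

**Proof.** Let $\Psi$ be admissible. Evaluating (5) on the kernel of $W_2(e^{i\theta})$ gives condition 1. Along $u\in\mathcal N_2$ we have $s(t)\to0$ as $t\to-\infty$. Summing (8) over $t\le0$ thus gives (12), and hence condition 2.

Conversely, assume both conditions, and let $u\in\mathcal N_2$ have $s(1)=0$. As in the preceding proof, the extension of $u$ by zero satisfies $W_2u=0$ on $\mathbb Z$, and $Gu$ vanishes for $t\ge1$. Parseval's identity and condition 1 give $J(u)=0$.

A nonnegative quadratic form that vanishes on a subspace descends to the quotient. So (12) holds for some $\Pi\ge0$. Finally,
$$J(u)-J(z^{-1}u)=|(Gu)(0)|^2-|u(0)|^2,$$
which is (8). □

## 4 Identifiability of the feedback model

### 4.1 On models with the same noise spectrum

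Fixing $\Psi$ need not determine the model, even if $\deg Q$ is required to be minimal. We therefore measure complexity by
$$
\nu(Q)=\deg Q+\operatorname{rank}\,(Q(1)-I). \tag{13}
$$
This is the McMillan degree of $(Q(z)-I)/(z-1)$, that is, the order of the step response of $Q-I$. It vanishes exactly when $K$ is the minimum phase factor $L$. The proof below identifies $\nu(Q)$ with $\operatorname{rank}(U-I)$, which is classically the least number of reflections whose product is $U$ [11].

**Theorem 6.** *Assume (A1) and (A2). Let $\Psi$ be admissible, and let $n$ be the rank of $J$, which is finite by (12). Among the models with noise spectrum $\Psi$:*

1. *the least value of $\deg Q$ is $n$;*
2. *exactly one model minimizes $\nu(Q)$, and this model has $\deg Q=n$;*
3. *there is only one model if and only if $\{u(0):u\in\mathcal N_2,\ J(u)=0\}=\mathbb R^m$.*

**Proof.** Fix $R$, $V$ and $\mathcal D$ as in (10). By (12), the integer $n$ used there is the rank of $J$.

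*Part 1.* Let $Q$ be an inner solution of (5) of degree $k$, with $U$ and $R_Q$ as in (9). By (12), $|R_Qs|=|Rs|$ on $\mathcal Z_+$. Hence $R_Q=\iota R$ on $\mathcal Z_+$ for an isometry $\iota:\mathbb R^n\to\mathbb R^k$, and $k\ge n$. After an orthogonal change of state, $\iota$ is a coordinate inclusion. Then (9) says that $U$ extends $V$ to the larger space $\mathbb R^{k+m}$.

On the other hand, every orthogonal extension of $V$ to $\mathbb R^{n+m}$ realizes a solution of (5). By the lower bound, each such realization is minimal. This proves part 1.

*Part 2.* Put $\mathcal E=(V-I)\mathcal D$, and let $\mathcal E^\perp$ be its orthogonal complement in $\mathbb R^{n+m}$. We first show that exactly one orthogonal extension $U_*$ of $V$ to $\mathbb R^{n+m}$ fixes $\mathcal E^\perp$ pointwise.

For $x\in\mathcal D$ and $f\in\mathcal E^\perp$ we have $\langle Vx,f\rangle=\langle x,f\rangle$, so $|Vx+f|=|x+f|$. Thus
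$$U_*(x+f)=Vx+f$$
is a well-defined isometry on $\mathcal D+\mathcal E^\perp$. A vector orthogonal to this sum has the form $Vx-x$ with $x\in\mathcal D$, and is orthogonal to $x$. Then $\langle Vx,x\rangle=|x|^2=|Vx|^2$, so $Vx-x=0$. The sum is therefore all of $\mathbb R^{n+m}$, which proves existence and uniqueness of $U_*$.

Now take any solution $Q$, with $U$ extending $V$ as in part 1. The matrix $a-I$ is invertible, and its Schur complement in $U-I$ is $Q(1)-I$. Since the range of $U-I$ contains $\mathcal E$,
$$
\nu(Q)=\operatorname{rank}(U-I)\ge\dim\mathcal E .
$$
The minimal realization $U_*$ attains this bound.

Suppose that $U$ attains it too. Then the range of $U-I$ equals $\mathcal E$. As $U$ is orthogonal, it fixes every vector of $\mathbb R^{k+m}$ orthogonal to $\mathcal E$. In particular it fixes the $k-n$ additional state directions. Since $1$ is not an eigenvalue of $a$, we get $k=n$, and then $U=U_*$.

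*Part 3.* The range of $V$ is $\{(Rs(1),u(0)):u\in\mathcal N_2\}$. Projecting on the first component gives
$$\dim\mathcal D=n+\dim\{u(0):J(u)=0\}.$$

Suppose that $\mathcal D=\mathbb R^{n+m}$. Then every $U$ from part 1 preserves $\mathbb R^{n+m}$, and hence also its orthogonal complement. That complement consists of unobservable states, so it is zero. Thus $U=V$ and the model is unique.

Otherwise $V$ has two different orthogonal extensions to $\mathbb R^{n+m}$, and both are minimal realizations. If they realized the same function, they would be related by a state similarity $\Gamma$. In both, the input $Gu$ with $u\in\mathcal N_2$ produces the state $Rs(t)$. So $\Gamma R=R$ on $\mathcal Z_+$, which gives $\Gamma=I$, a contradiction. □

We call the model in part 2 the *simplest model* with noise spectrum $\Psi$.

### 4.2 A canonical model driven by white noise

Suppose that (A2) holds with $r=m$. Let $\mu$ be the number of zeros of $W_2$ in $|z|>1$, counted with multiplicity and including infinity. The Smith form shows that $\mathcal N=\mathcal N_2$ has dimension $\sum_j\deg\delta_j=m+\mu$. Define
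$$
\kappa=\min_{0\ne u\in\mathcal N}\frac{\|W_1u\|}{\|u\|}. \tag{14}
$$
Thus $\kappa^2$ is the least generalized eigenvalue of a pair of Gram matrices of order $m+\mu$.

**Theorem 7.** *Assume (A1), and let $\Phi_{22}$ have rank $m$ on the whole unit circle.*

1. *There is a feedback model with white noise of covariance $\Sigma>0$ if and only if $\|\Sigma^{-1/2}W_1u\|\ge\|u\|$ for all $u\in\mathcal N$.*
2. *We have $0<\kappa\le1$, and there is exactly one simplest model with white noise of covariance $\kappa^2I$. We call it the* canonical model. *It has $K=\kappa Q^{-1}$, where $Q$ is inner and $\deg Q\le m+\mu-1$.*
3. *No model, with white or coloured noise, has $\Phi_v\ge\rho^2I$ on the circle for some $\rho>\kappa$. If $m=1$, the canonical model is the only one with $\Phi_v\ge\kappa^2$, and for any minimizer $u$ in (14) it is given by*
$$
K(z)=\frac{\sum_{t\le0}(W_1u)(t)z^{-t}}{\sum_{t\le0}u(t)z^{-t}},\qquad |z|=1. \tag{15}
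$$
4. *A white noise model with stable $F$ exists if and only if $\kappa=1$. In that case the canonical model has $v=e$, and $Fy_2$ is the Wiener predictor of $y_1$ from the strict past of $y_2$. This holds in particular when $W_2$ is minimum phase.*

**Proof.** *Part 1.* Apply Proposition 5. Its first condition is void, because $W_2(e^{i\theta})$ is injective.

*Part 2.* The matrix $\begin{bmatrix}W_1\\z^{-1}W_2\end{bmatrix}$ has full column rank in $|z|\ge1$ and at infinity, so it has a stable left inverse. Hence $W_1$ is injective on $\mathcal N$, and $\kappa>0$. Sequences supported at $t=0$ belong to $\mathcal N$ and satisfy $W_1u=u$, so $\kappa\le1$.

For $\Psi=\kappa^2I$ the form $J$ is nonnegative and singular. Its rank is therefore at most $m+\mu-1$, and Theorem 6 applies.

*Part 3.* If $\Phi_v\ge\rho^2I$, then $\|X\|_\infty\le1/\rho$. By (3), $u=XW_1u$ on $\mathcal N$. So $\rho\|u\|\le\|W_1u\|$, and $\rho\le\kappa$.

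Let $m=1$ and $\Phi_v\ge\kappa^2$, and let $u$ be a minimizer. Extend $h=W_1u$ by zero to $t\ge1$. Then $Xh$ agrees with $u$ for $t\le0$, so
$$
\|u\|^2\le\sum_{t\in\mathbb Z}|(Xh)(t)|^2\le\kappa^{-2}\|h\|^2=\|u\|^2 .
$$
Hence $Xh$ is the extension of $u$ by zero. Taking transforms gives (15). The transforms are nonzero almost everywhere, so $K$ is determined.

*Part 4.* If $v$ is white and $F$ is stable, then $K=W_1-FW_2$ is stable. The inner function $Q$ then has a stable inverse, so it is constant. Thus $K=K(\infty)=I$, and part 3 gives $\kappa=1$.

Conversely, let $\kappa=1$. Any model with $\Psi=I$ has $Q(\infty)=I$, and Parseval's identity forces $Q=I$. So $v=e$, and $F=-z^{-1}Y$ is stable. Since $e(t)$ is orthogonal to the strict past of $y_2$, the term $Fy_2$ is the Wiener predictor.

Finally, if $W_2$ is minimum phase then $\mu=0$. In that case $\mathcal N$ consists of the sequences supported at $t=0$, and $\kappa=1$. □

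In the original coordinates, the canonical noise covariance is $\kappa^2W_1(\infty)W_1(\infty)^\top$. The construction has no design parameters. One solves the eigenvalue problem (14), forms $V$ from (10), and extends it by the identity on $\mathcal E^\perp$.

### 4.3 A feedback channel of deficient rank

For $r<m$, condition 1 of Proposition 5 may exclude white noise; see Section 6.3. However, only $r$ noise components then reach $y_2$, and these can be made white.

The stable rows in the rational row space of $H$ form a direct summand of $\mathcal S^{1\times m}$, since the quotient is torsion free. A basis is an $r\times m$ stable matrix $\Theta$ with a stable right inverse. By spectral factorization we may arrange that $\Theta\Theta^*$ is constant. This determines $\Theta$ up to a constant left factor.

All stable right inverses of $\Theta$ have the form $\Theta_0+NZ$. Here $\Theta_0$ is one of them, $Z$ is stable, and $N$ is a basis of the stable kernel of $\Theta$ with $N^*N=I$. Exactly one of them has least $H^2$ norm, namely the one with $Z=-[N^*\Theta_0]_+$. Denote it by $\Theta^R$. Then
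$$
H=\hat H\Theta,\qquad \hat H=H\Theta^R.
$$

Consider the process $\hat y$ with components $\hat y_1=\Theta y_1$ and $y_2$. Its spectral factor $\operatorname{diag}(\Theta,I)W$ has normal rank $r$. At each point of the circle its rank is at least $m-\dim\ker\Theta=r$. Moreover, $\hat y_1$ has full rank and $\hat H$ is causal. Under (A2), therefore, $\hat y$ satisfies the hypotheses of Theorem 7 with $r$ in place of $m$.

Choose the constant factor in $\Theta$ so that $\hat y$ is normalized as in Section 1. Let $\hat F$ and $\hat\kappa$ belong to the canonical model of $\hat y$.

**Theorem 8.** *Assume (A1) and (A2), with any $m$, $p$ and $r\ge1$. Then $F=\Theta^R\hat F$ defines a feedback model of $y$ that depends only on the partitioned process. In this model $y_2$ is a stable causal function of $\Theta v$, and $\Theta v$ is white with covariance $\hat\kappa^2I_r$. No model has $\Theta\Phi_v\Theta^*\ge\rho^2I_r$ on the circle for some $\rho>\hat\kappa$. For $r=m$ this is the model of Theorem 7.*

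**Proof.** Let $F$ be any strictly causal function. Put $F_0=\Theta F$ and
$$S=(I-HF)^{-1}=(I-\hat HF_0)^{-1}.$$
The closed loops of $(F,H)$ and $(F_0,\hat H)$ are
$$
T=\begin{bmatrix}I+FSH&FS\\SH&S\end{bmatrix},\qquad
\hat T=\begin{bmatrix}I+F_0S\hat H&F_0S\\S\hat H&S\end{bmatrix}.
$$
They satisfy $\operatorname{diag}(\Theta,I)\,T=\hat T\operatorname{diag}(\Theta,I)$. Since $\Theta$ has a stable right inverse, every model $(F,v)$ of $y$ gives a model $(\Theta F,\Theta v)$ of $\hat y$. In particular $y_2=S\hat H\,\Theta v$, and the bound on $\rho$ follows from Theorem 7.

Now take $F=\Theta^R\hat F$. Then $F_0=\hat F$, so $\hat T$ is stable. Hence so are
$$FS=\Theta^R\hat FS,\qquad SH=S\hat H\Theta,\qquad FSH=\Theta^R\hat FS\hat H\Theta.$$
Thus $T$ is stable. Since $F$ has no poles on the circle, Lemma 2 provides a model. Its noise is
$$v=y_1-\Theta^R(\hat y_1-\hat v),$$
where $\hat v$ is the canonical noise of $\hat y$. Therefore $\Theta v=\hat v$. The formula for $v$ is unaffected by the remaining orthogonal freedom in $\Theta$. If $r=m$, one can take $\Theta=I$. □

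## 5 Estimation of the canonical model

A procedure for estimating $W$ is given in [6, Section 3] and developed in [4]. The canonical model can be computed from such an estimate. The next result shows that, for square $W_2$, consistency in the $H^\infty$ norm carries over to $\kappa$. For bivariate processes it carries over to $K$ as well.

**Proposition 9.** *Let $p=m$ and assume the hypotheses of Theorem 7. Let $W^{(k)}$ be stable rational functions with $W_1^{(k)}(\infty)=I$ and $\|W^{(k)}-W\|_\infty\to0$. Then their canonical models exist for large $k$, and $\kappa_k\to\kappa$. If $y$ has only one model with noise spectrum $\kappa^2I$, as is the case when $m=1$ or $\kappa=1$, then also $K_k\to K$ in $L^2$ of the circle.*

**Proof.** Stable left invertibility of $W$ and invertibility of $W_2$ on the circle persist under small perturbations. So does the value of $\mu$, by Rouché's theorem. Hence Theorem 7 applies for large $k$.

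Let $(X,Y)$ be the canonical solution of (3) for $W$. Then
$$E_k=XW_1^{(k)}+z^{-1}YW_2^{(k)}\to I\quad\text{in }H^\infty.$$
The pair $(E_k^{-1}X,E_k^{-1}Y)$ gives a model for $W^{(k)}$ whose noise spectrum tends uniformly to $\kappa^2I$. By part 3 of Theorem 7, $\liminf\kappa_k\ge\kappa$.

The canonical $X_k$ are therefore bounded in $H^\infty$. So are
$$Y_k=z(I-X_kW_1^{(k)})(W_2^{(k)})^{-1},$$
as one sees on the circle. We may thus exchange the roles of $W$ and $W^{(k)}$, which gives $\limsup\kappa_k\le\kappa$.

The degrees of $Q_k=\kappa_kX_k$ are bounded. Hence every subsequence has a further subsequence along which the orthogonal realizations converge. Along it, $Q_k$ tends pointwise in $|z|>1$ to a rational inner function $Q$, by Appendix A. The corresponding limit of $Y_k$ is rational and bounded in $|z|>1$, hence stable. So $Q$ defines a model of $y$ with noise spectrum $\kappa^2I$.

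Under the uniqueness hypothesis this is the canonical model. Bounded pointwise convergence implies weak convergence in $H^2$. All the $Q_k$ have the same $H^2$ norm as $Q$, so the convergence is strong. Finally, $K_k=\kappa_kQ_k^*$ on the circle. □

## 6 Examples

### 6.1 Example 1 [The Wiener predictor destabilizes the loop]

Example 2 of [6] is
$$
W_1=\frac{z+2}{z-0.2},\qquad W_2=\frac{z-2}{z-0.2}.
$$
The error filter $K_+$ of the Wiener predictor is the projection of $W_1$ on the orthogonal complement of $z^{-1}W_2H^2$ in $H^2$. That complement is spanned by $1$ and $z/(z-\frac12)$, the reproducing kernels at $\infty$ and $2$. The conditions $K_+(\infty)=1$ and $K_+(2)=W_1(2)=20/9$ give
$$
K_+=\frac{z+4/3}{z-1/2},\qquad F=\frac{11/30}{z-1/2}.
$$
The sensitivity $(1-FH)^{-1}=W_1/K_+$ has a pole at $-4/3$. So the forward path of [4, Theorem 4.1] does not give an internally stable loop here.

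For the canonical model, $\mathcal N$ is spanned by the impulse at zero and by $u(t)=2^t$. Thus $\kappa^2$ is the smaller root $\lambda$ of
$$
\tfrac43(1-\lambda)\left(\tfrac{400}{81}-\lambda\right)=\left(\tfrac{20}9-\lambda\right)^2 .
$$
We obtain
$$
\kappa=\frac{\sqrt{301}-11}{9}\approx0.7055,\qquad K=\frac{z-\kappa}{z-1/\kappa},\qquad F=\frac{1/\kappa+\kappa/10}{z-1/\kappa}.
$$
The closed loop poles are $0.2$ and $\kappa$, and $v$ is white with variance $\kappa^2$.

### 6.2 Example 2 [No stable forward path exists]

Let $W_1=1-3z^{-1}$ and $W_2=1-2z^{-1}$. Suppose that a model had a stable $F$. Then $K=W_1-FW_2$ would be continuous on $[2,\infty]$, with $K(2)=-\frac12$ and $K(\infty)=1$. It would vanish in between, contradicting the stability of $X=K^{-1}$. This is the parity interlacing obstruction of [15].

Hence no extension of [6, Theorem 7] to this process can retain a stable $F$, even with coloured noise. Theorem 7 applies, and gives $K=(z-\kappa)/(z-1/\kappa)$ with $\kappa=(3-\sqrt7)/2$.

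### 6.3 Example 3 [The rank hypothesis in Theorem 7 is needed]

First let $W_1=1+\frac12z^{-1}$ and $W_2=1-z^{-2}$. Then (A1) holds and $r=m=1$, but (A2) fails. By (3), every model has $K(1)=\frac32$ and $K(-1)=\frac12$, so its noise is not white.

Next let $W_1=\operatorname{diag}(1+\frac12z^{-1},1)$ and $W_2=[0\ \ 1]$. Then (A1) and (A2) hold with $r=1<m$. Condition 1 of Proposition 5 requires
$$|1+\tfrac12e^{-i\theta}|\,\bigl|L^{-1}[1\ \ 0]^\top\bigr|=1\quad\text{for all }\theta,$$
which no constant $L$ satisfies.

### 6.4 Example 4 [A selection rule is needed for $m>1$]

Take the direct sum of Example 1 and an uncorrelated process with $W_1=W_2=1$. The value of $\kappa$ is unchanged. Every scalar inner function $q$ with $q(\infty)=\kappa$ gives a model with noise covariance $\kappa^2I_2$, through
$$
Q=\operatorname{diag}\Bigl(\frac{\kappa z-1}{z-\kappa},\ q\Bigr).
$$
Both choices $q=(\kappa z\pm1)/(z\pm\kappa)$ give the least degree, which is two. The index (13) selects the plus sign, for which $q(1)=1$.

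## 7 Conclusions

For rational low rank processes satisfying (A1), we have determined all spectra of the noise that can drive an internally stable feedback model. When the spectrum of $y_2$ has constant rank on the unit circle, each of them has a unique simplest model, and a canonical model exists without a minimum phase condition on either block. Its noise is white when that rank is $m$, and it reduces to the Wiener predictor model when $W_2$ is minimum phase.

Two questions remain open. One is a canonical choice when $W_2$ loses rank on the circle. The other is the continuity of the multivariable selection beyond the cases covered by Proposition 9.

## Appendix A. Orthogonal realizations of inner functions

The following two facts are standard, and we include their proofs for completeness.

*Every rational inner function has a minimal realization with an orthogonal system matrix.*

Choose a minimal realization whose observability Gramian is $I$. Then $|x(t)|^2$ is the energy of the output from time $t$ on, when the input is switched off at time $t$. For a finitely supported input $g$ with output $u$, conservation of energy gives
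$$|x(t)|^2=\sum_{\tau<t}\bigl(|g(\tau)|^2-|u(\tau)|^2\bigr).$$
Subtracting consecutive identities and using reachability shows that the system matrix is an isometry.

*An orthogonal system matrix $U$ is the orthogonal direct sum of its unobservable part and a minimal orthogonal realization of an inner function.*

The unobservable subspace is invariant under $U$, and hence so is its orthogonal complement. Let
$$U_0=\begin{bmatrix}a_0&b_0\\c_0&d\end{bmatrix}$$
be the restriction of $U$ to that complement. It is orthogonal and observable, and it has the same transfer function $Q$.

If $a_0x=\lambda x$ with $x\ne0$, then $(1-|\lambda|^2)|x|^2=|c_0x|^2>0$, so $|\lambda|<1$. If $a_0^\top x=\lambda x$ and $b_0^\top x=0$ with $x\ne0$, orthogonality would give $|\lambda|=1$. Hence $U_0$ is also reachable.

Finally, let $|z|=1$ and $x=(zI-a_0)^{-1}b_0\xi$. Then $U_0$ maps $(x,\xi)$ to $(zx,Q(z)\xi)$. Therefore $|Q(z)\xi|=|\xi|$, and $Q$ is inner. □
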